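# Limits of Adaptive Design for Minimax Shrinkage Estimation with a Shared Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenman and Hunter (2026) combine adaptive assignment with shrinkage to estimate $K$ treatment effects against a shared control, and find the largest gains when the signal is weak. We ask how large such gains can be if the procedure must never have higher risk than the Neyman allocation with the difference-in-means estimator. We assume Gaussian outcomes with known variances $V_0,\dots,V_K$ and $N\ge K^2$ units, and we allow every design and every estimator.

When all effects are zero, the smallest attainable fraction of the Neyman risk is $\exp\{-(1+o(1))q/2\}$ as $q\to\infty$, where, up to rounding,
$$q=\frac{\big(\sqrt{KV_0}+\sum_{k\ge1}\sqrt{V_k}\big)^2}{\sum_{k\ge1}\big(\sqrt{V_0}+\sqrt{V_k}\big)^2}.$$
The variances are otherwise arbitrary. The lower bound covers fully sequential designs, and two stages suffice to attain it. With equal variances the exponent is $K/8$, against $\sqrt K/2$ for fixed designs.

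Adaptivity also helps away from zero. With equal variances and signal-to-noise ratio at most a fixed $\kappa>0$, the best worst-case fraction is $(4+\kappa+o(1))/K$, whereas fixed designs achieve only order $K^{-1/2}$.

## 1 Introduction

A multi-armed trial can gain precision through its design or through its estimator. Rosenman and Hunter (2026) use both. They apply a Stein-like shrinker to the $K$ treatment-versus-control contrasts and assign units so as to lower its risk. Their oracle designs enlarge the control arm, and their adaptive rule performs well in simulations with weak signals.

The classical appeal of Stein shrinkage is that it does no harm at any parameter value. A change of design can forfeit this guarantee. Any fixed allocation that is suboptimal for the difference in means has worst-case risk above the Neyman risk $R_{\rm NA}$, whichever estimator follows. An adaptive design need not, because it can return to the Neyman allocation when the signal appears strong.

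We therefore study procedures whose risk never exceeds $R_{\rm NA}$, and ask how small their risk can be near $\tau=0$, where $\tau$ is the vector of effects. Outcomes are Gaussian with known variances, and $N\ge K^2$. For equal variances and $K\to\infty$, the best attainable fractions of $R_{\rm NA}$ are as follows.

| | Risk at $\tau=0$ | Worst risk at signal-to-noise ratio $\le\kappa$ |
|---|---|---|
| Fixed designs | $\exp\{-(1+o(1))\sqrt K/2\}$ | $(\beta(\kappa)+o(1))/\sqrt K$ |
| Adaptive designs | $\exp\{-(1+o(1))K/8\}$ | $(4+\kappa+o(1))/K$ |

Here $\kappa>0$ is fixed and $\beta(\kappa)>0$ is the minimax risk for a bounded normal mean. The two columns are attained by different procedures. The first row follows from standard arguments and serves as a baseline. The second row is our contribution, and Theorem 1 gives its exponent for arbitrary variances.

Both adaptive constructions rest on one observation. Instead of collecting the whole Neyman sample and shrinking the estimate by a fraction $f$, one can leave that fraction of the sample uncollected. For a suitable data-dependent $f$, the risk stays below $R_{\rm NA}$, and $fN$ units become available for a second experiment. This experiment is asymptotically just large enough to meet the lower bound.

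Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives lower bounds and treats fixed designs. Section 5 constructs the optimal adaptive designs, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Literature Review

Adaptive versions of the Neyman (1934) allocation usually aim to learn the arm variances (Dai et al., 2023; Zhao, 2023). Armstrong (2022) shows that no design improves on the resulting efficiency bound in the local minimax sense. His argument uses a submodel in which all arms are equally informative, and our lower bound uses a Gaussian submodel of the same kind. His bound concerns the largest risk, and leaves open how small the risk can be near zero.

That question is classical when the sample is fixed. Bickel (1983) studies the worst-case price of estimating a normal mean well at one point, and Brown and Low (1996) give a general inequality of this type. The one-dimensional calculation in Lemma 3 is a version of their argument. For unequal variances, Bock (1975) shows that the effective dimension $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$ determines when scalar shrinkage can be minimax. Berger (1982) and Tan (2015) seek minimax estimators with small Bayes risk.

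Among sequential methods, the closest work is Natarajan and Strawderman (1985). They use James–Stein estimation to stop early with positive probability while still improving on the fixed-sample mean. We take from them the idea of exchanging the shrinkage gain for observations, and we spend those observations on a different design. Adusumilli et al. (2026) study empirical Bayes estimation after adaptive sampling, with the design taken as given.

Choosing a confirmatory experiment from preliminary data goes back to Chernoff (1959), and appears in the select-then-test trials of Thall et al. (1988). Imbens et al. (2026) use adaptive sampling to test a global null across many arms. We select arms with a defensive mixture, a device from importance sampling (Hesterberg, 1995).

To our knowledge, the best weak-signal risk of a minimax procedure has not been determined when the design is optimized along with the estimator.

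## 3 Minimax Procedures

### 3.1 Notation and Assumptions

There are $K\ge4$ active arms, a control arm $0$, and $N\ge K^2$ independent units. A unit assigned to arm $k$ has outcome distribution $\mathcal N(\mu_k,V_k)$, with $V_k>0$ known. The effects are $\tau_k=\mu_k-\mu_0$.

A *design* chooses the arm $W_i$ of unit $i$ from the earlier data and an independent random seed. It is *fixed* if it uses only the seed. A *procedure* is a design together with an estimator $\hat\delta$, and its risk is $\mathcal R(\mu)=\mathbb E_\mu\|\hat\delta-\tau\|^2$.

A sequence of problems has *bounded variance ratios* if $\max_{k\ge0}V_k/\min_{k\ge0}V_k$ stays bounded. We assume this only where stated.

### 3.2 The Neyman Benchmark

Under an allocation $n$, the difference-in-means estimator $\hat\tau$ has risk
$$F(n)=\frac{KV_0}{n_0}+\sum_{k=1}^K\frac{V_k}{n_k}.$$
Over real allocations with total $N$, the minimizer has shares
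$$w_0=\frac{\sqrt{KV_0}}S,\qquad w_k=\frac{\sqrt{V_k}}S,\qquad S=\sqrt{KV_0}+\sum_{k=1}^K\sqrt{V_k}$$
(Rosenman and Hunter, 2026, Lemma 4). Let $n^\star$ be a minimizer over integer allocations. Put $R_{\rm NA}=F(n^\star)$, and let $\Sigma$ be the covariance of $\hat\tau$ under $n^\star$.

**Lemma 1.** *Every procedure has $\sup_\mu\mathcal R(\mu)\ge R_{\rm NA}$. If equality holds and the design is fixed, then its allocation minimizes $F$ almost surely.*

*Proof.* Appendix A. ∎

Thus a procedure is *minimax* exactly when its risk never exceeds $R_{\rm NA}$. Following Rosenman and Hunter, we measure the signal-to-noise ratio by $\tau^\top\Sigma^{-1}\tau$. For $\kappa\ge0$, define
$$\rho_{\rm ad}(\kappa)=\inf_{\text{minimax procedures}}\ \ \sup_{\mu:\ \tau^\top\Sigma^{-1}\tau\le\kappa}\ \frac{\mathcal R(\mu)}{R_{\rm NA}}.$$
Define $\rho_{\rm fix}(\kappa)$ in the same way, allowing only fixed designs.

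### 3.3 Two Effective Dimensions

Let
$$\tilde p=\frac{\operatorname{tr}\Sigma}{\lambda_{\max}(\Sigma)},\qquad q=\frac{NR_{\rm NA}}{\sum_{k=1}^K(\sqrt{V_0}+\sqrt{V_k})^2}.$$
The first is Bock's effective dimension. The second will govern adaptive designs.

**From now on we scale the outcomes so that $R_{\rm NA}=\operatorname{tr}\Sigma=1$.** Write $\lambda=1/\tilde p$ and $\lambda_2$ for the two largest eigenvalues of $\Sigma$. With $e=\mathbf 1/\sqrt K$,
$$\Sigma=\operatorname{diag}(d_1,\dots,d_K)+d_0\,ee^\top,\qquad d_0=\frac{KV_0}{n_0^\star},\qquad d_k=\frac{V_k}{n_k^\star}.$$
Put $d_+=\max_{k\ge1}d_k$. Define $b\in\mathbb R^K$ by $b_k=(\sqrt{V_0}+\sqrt{V_k})/\sqrt N$, so that $\|b\|^2=1/q$.

**Lemma 2.**

*(a) We have $S^2/N\le R_{\rm NA}\le S^2/(N-K-1)$, and every integer minimizer satisfies*
$$(N-K-1)w_k-1\le n_k^\star\le(N+K+1)w_k+1 .$$

*(b) We have $bb^\top\preceq\Sigma$ and $\tilde p\le q\le9\min(\tilde p^2,K)$.*

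*(c) If $K\to\infty$ with bounded variance ratios, then $d_k\sim w_k$ uniformly in $k$, and*
$$\lambda\sim d_0\asymp K^{-1/2},\qquad\lambda_2\le d_+\asymp K^{-1},\qquad q\asymp K.$$

*Proof.* Appendix B. ∎

By (a), $q$ equals the expression in the abstract up to a factor $1+O(1/K)$. By (b), $q\to\infty$ forces $\lambda\to0$ and $K\to\infty$. With equal variances, $\tilde p\sim\sqrt K$ and $q\sim K/4$.

## 4 Lower Bounds and Fixed Designs

### 4.1 A Bound for Every Design

Move the control mean down, and every other mean up, by the same number of outcome standard deviations. Each unit then carries the same information wherever it is assigned, so adaptivity cannot help. This reduces the trial to a single normal observation.

Let $\beta(\kappa)$ be the minimax squared-error risk for estimating $\theta$ from $Z\sim\mathcal N(\theta,1)$ when $\theta^2\le\kappa$. For $m>0$, put
$$L(m)=\frac1{4m}\exp\Big\{-\frac{\theta_m^2}2-2\theta_m\sqrt{\log(4\theta_m)}\Big\},\qquad\theta_m=\sqrt m+1 .$$
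Then $\log L(m)\sim-m/2$ as $m\to\infty$.

**Lemma 3.** *The following hold for every procedure with $m=q$.*

*(a) If $\sup_\mu\mathcal R(\mu)\le h$, where $h\ge1$, then $\mathcal R(0)\ge L(hm)$.*

*(b) The largest risk over $\tau^\top\Sigma^{-1}\tau\le\kappa$ is at least $\beta(\kappa)/m$.*

*If the design never assigns more than $\bar n$ units to control, for an integer $\bar n\ge n_0^\star$, they also hold with $m=\bar n/(KV_0)$.*

*Proof.* Appendix C. ∎

### 4.2 Fixed Designs

A minimax fixed design must keep the small Neyman control arm, so the last part of Lemma 3 applies.

**Lemma 4.** *Let $K\to\infty$ with bounded variance ratios. Then $\log\rho_{\rm fix}(0)\sim-\tilde p/2$, and $\rho_{\rm fix}(\kappa)\sim\beta(\kappa)/\tilde p$ for each fixed $\kappa>0$.*

*Proof.* Appendix D. ∎

For scalar shrinkers, giving up minimaxity and enlarging the control arm does not improve the order $K^{-1/2}$. The next lemma covers the Bock and SURE-min estimators of Rosenman and Hunter, and their positive parts.

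**Lemma 5.** *Let $K\to\infty$ with bounded variance ratios, and fix $\kappa>0$. Use any deterministic allocation with $n_0\ge n_0^\star$ and all $n_k\ge1$. If $\hat\delta$ is a data-dependent scalar multiple of $\hat\tau$, then its largest risk over $\tau^\top\Sigma^{-1}\tau\le\kappa$ is at least $(\kappa-o(1))/\tilde p$.*

*Proof.* Appendix E. ∎

## 5 Optimal Adaptive Designs

### 5.1 Releasing Part of the Sample

We describe the designs with real sample sizes, which can be implemented exactly. If $Y\sim\mathcal N(\mu_k,V_k)$ and $B$ is an independent standard Brownian bridge, then $tY+\sqrt{V_k}B(t)$, $0\le t\le1$, is a Brownian motion with drift $\mu_k$ and variance rate $V_k$. Join these paths over the successive units of arm $k$. A fresh sample of size $x$ means the increment over the next interval of length $x$. An arm whose samples total $x$ requires $\lceil x\rceil$ units. Any units left over are assigned arbitrarily and ignored.

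Fix $0<\varepsilon\le1/20$, and put $a=1-2\varepsilon$ and $r=\|\tau\|^2$. Both designs begin as follows.

* Take a pilot with sizes $\varepsilon n_k^\star$, and call its difference in means $X$. Set
$$\hat r=\|X\|^2-\frac1\varepsilon,\qquad f=\frac a{\max(1,\hat r)}.$$
* Take a fresh sample with sizes $(1-\varepsilon-f)n_k^\star$, and call its difference in means $X'$. Set
$$\hat\delta^\circ=\varepsilon X+(1-\varepsilon-f)X'.$$

The weights in $\hat\delta^\circ$ sum to $1-f$, so it shrinks toward zero by the uncollected fraction. We call the remaining $fN$ units the *released sample*. Its allocation will depend only on $X$ and an independent seed, so the whole trial has two stages.

The next lemma says when the released sample may be used to overrule $\hat\delta^\circ$.

**Lemma 6.** *Put $\eta=\varepsilon/9$. The following hold when $\lambda$ is small enough, depending only on $\varepsilon$.*

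*(a) For every $\mu$, $\ \mathbb E\|\hat\delta^\circ-\tau\|^2\le1-\varepsilon/\max(1,r)$.*

*(b) Let an event $A$ and an estimate $\hat\delta^A$ be determined by $X$, that seed, and the released sample. Suppose that*
$$r^2\,\mathbb P(A)\le\eta\quad\text{whenever }r\ge1-\varepsilon,\tag{1}$$
$$\mathbb E\big[\|\hat\delta^A-\tau\|^2\,\mathbb 1_A\mid X\big]\le(\sqrt r+\eta)^2\,\mathbb P(A\mid X)\quad\text{for every }\mu.\tag{2}$$
*Then reporting $\hat\delta^A$ on $A$, and $\hat\delta^\circ$ otherwise, gives $\mathcal R(\mu)<1$ for every $\mu$.*

*(c) The event $A_0=\{\hat r\le1/2\}$ satisfies (1). If $r\le1/4$, then $\mathbb E[\|\hat\delta^\circ-\tau\|^2\mathbb 1_{A_0^c}]\le C_\varepsilon\lambda^{9/4}$.*

*Proof.* Appendix F. ∎

### 5.2 The Global Null

We want to report zero with very high probability when $\tau=0$, and only rarely when $r>1$. At such a signal, about $N/r$ units are released. Some arm has $\tau_k^2/b_k^2\ge rq$. Spending the released units on that arm and the control would give a test with noncentrality at least about $q$, regardless of $r$. This matches Lemma 3.

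The difficulty is that the pilot need not identify such an arm. We therefore test several randomly chosen arms. One part of the sampling distribution handles signals spread over many arms, and the other handles concentrated signals.

**Algorithm 1.**

1. Compute $X$, $f$ and $\hat\delta^\circ$ as above.
2. If $\varepsilon\|X\|^2\ge8q\lambda$, report $\hat\delta^\circ$ and stop.
3. Otherwise, draw $M=\lceil\sqrt q\rceil$ arms $J_1,\dots,J_M$ independently from
$$u_k=(1-\varepsilon)\,q\,b_k^2+\varepsilon\,\frac{X_k^2}{\|X\|^2},\qquad k=1,\dots,K.$$
4. For each $i$, take a fresh sample of size $(1-\varepsilon)fN/M$. Divide it between arm $J_i$ and control in the ratio $\sqrt{V_{J_i}}:\sqrt{V_0}$. Let $T_i$ be its difference in means divided by its standard deviation.
5. If $\sum_iT_i^2\ge(1-10\varepsilon)q$, report $\hat\delta^\circ$. Otherwise report $0$.

**Theorem 1.** *In the model of Section 3.1, for each $0<\varepsilon\le1/20$ there is a $q_0(\varepsilon)$ with the following property. Whenever $q\ge q_0(\varepsilon)$, Algorithm 1 uses at most $N$ units, has $\mathcal R(\mu)<R_{\rm NA}$ for every $\mu$, and satisfies*
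$$\mathcal R(\mu)\le R_{\rm NA}\exp\{-(1-12\varepsilon)q/2\}\qquad\text{when }\tau=0.$$
*Every minimax procedure has $\mathcal R(0)\ge R_{\rm NA}L(q)$. Hence, along any sequence of problems with $q\to\infty$,*
$$\log\rho_{\rm ad}(0)=-(1+o(1))\,\frac q2 .$$

The result extends to procedures that are allowed to do some harm.

**Corollary 1.** *Fix $h\ge1$ and let $q\to\infty$. Among procedures whose risk never exceeds $hR_{\rm NA}$, the smallest risk at $\tau=0$ is $R_{\rm NA}\exp\{-(1+o(1))hq/2\}$.*

*Proof of both results.* Appendix G. ∎

### 5.3 The Low Signal-to-Noise Ratio Regime

With bounded variance ratios, the set $\tau^\top\Sigma^{-1}\tau\le\kappa$ is long in the direction of a common effect and short in all other directions. Here the released sample is best spent estimating the average effect.

**Algorithm 2.**

1. Compute $\hat r$ and $\hat\delta^\circ$ as above. If $\hat r>1/2$, report $\hat\delta^\circ$ and stop.
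2. Otherwise, take a fresh sample of size $(1-3\varepsilon)N$. Divide it in proportion to $\sqrt{V_0}$ for control and $\sqrt{V_k}/K$ for arm $k$.
3. Average its $K$ differences in means, and report this average for every effect.

**Theorem 2.** *In the model of Section 3.1, let $K\to\infty$ with bounded variance ratios, and fix $\kappa>0$. Then*
$$\frac{\beta(\kappa)}q\le\rho_{\rm ad}(\kappa)\le(1+o(1))\Big(\frac1q+\kappa\,d_+\Big),$$
*so $\rho_{\rm ad}(\kappa)\asymp1/K$. If also $V_1=\dots=V_K$, the upper bound is sharp:*
$$\rho_{\rm ad}(\kappa)=\frac{\big(1+\sqrt{V_0/V_1}\big)^2+\kappa+o(1)}K.$$
*The lower bounds hold for all procedures, minimax or not. Algorithm 2, which does not use $\kappa$, attains the upper bound when $\varepsilon\to0$ slowly enough.*

*Proof.* Appendix H. ∎

With equal variances, therefore, requiring minimaxity costs an adaptive design nothing to first order in this regime. Algorithm 2 also improves on the procedures of Lemmas 4 and 5 by at least a factor of order $\sqrt K$.

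With bounded variance ratios, both algorithms give the control a constant share of the sample when the signal is weak. The share is about one half for equal variances and small $\varepsilon$, while the Neyman share is of order $K^{-1/2}$. A design must be able to make such a shift. By Lemma 3, a minimax procedure whose control arm is capped at $o(N)$ has null exponent $o(K)$ and cannot reach order $1/K$ in Theorem 2.

## 6 Discussion

With bounded variance ratios, the weak-signal risk of minimax fixed designs is governed by $\tilde p\asymp\sqrt K$, and that of adaptive designs by $q\asymp K$. In order of magnitude, adaptivity squares the effective dimension. One interim look gives the whole gain in the null exponent, so unit-by-unit updating can improve only lower-order terms.

These results are asymptotic. Our thresholds are large, and we claim no improvement at the values $K=6$ and $K=12$ simulated by Rosenman and Hunter. Lemma 3 applies to their greedy rule, but we have not determined whether that rule is minimax. We also rely on Gaussian outcomes and known variances. Finally, Lemma 4 depends on the minimax constraint. It does not apply to a fixed design that accepts a constant-factor loss at strong signals in exchange for a large control arm.

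Two questions remain open here: the constant in Theorem 2 when the active variances differ, and whether a version of Algorithm 2 that reuses all its data is minimax at moderate $K$.

## References

Adusumilli, K., Gu, J. and Tao, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* 77.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 3.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

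Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.

Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. arXiv:2305.17187.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.

Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Natarajan, J. and Strawderman, W. E. (1985). Two-stage sequential estimation of a multivariate normal mean under quadratic loss. *Ann. Statist.* 13, 1509–1522.

Neyman, J. (1934). On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97.

Rosenman, E. T. R. and Hunter, K. B. (2026). Adaptive experimental design using shrinkage estimators. arXiv:2602.07404.

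Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. arXiv:1505.07607.

Thall, P. F., Simon, R. and Ellenberg, S. S. (1988). Two-stage selection and testing designs for comparative clinical trials. *Biometrika* 75.

Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.

## Appendix

### A Proof of Lemma 1

The assignment probabilities contribute a factor to the likelihood that does not involve $\mu$. Under a Gaussian prior, the posterior is therefore Gaussian, with the covariance it would have if the realized counts $n$ had been fixed in advance.

Take the $\mu_k$ independent $\mathcal N(0,H)$. The Bayes risk of any estimator is at least $\mathbb EF_H(n)$, where
$$F_H(n)=\frac K{n_0/V_0+1/H}+\sum_{k=1}^K\frac1{n_k/V_k+1/H}.$$
As $H\to\infty$, $F_H$ increases to $F$. There are finitely many allocations, so $\sup\mathcal R\ge\min_nF_H(n)\to R_{\rm NA}$.

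For a fixed design, the law of $n$ does not depend on $H$. Monotone convergence gives $\sup\mathcal R\ge\mathbb EF(n)$, which proves the second claim. ∎

### B Proof of Lemma 2

**(a)** We have $F(n)=S^2\sum_{k\ge0}w_k^2/n_k$, with real minimum $S^2/N$. The sizes $\lceil(N-K-1)w_k\rceil$ sum to at most $N$, which gives the upper bound on $R_{\rm NA}$.

Moving a unit from arm $j$ to arm $k$ cannot lower $F(n^\star)$. So for $j\ne k$ and $n_j^\star\ge2$,
$$\frac{w_k^2}{n_k^\star(n_k^\star+1)}\le\frac{w_j^2}{n_j^\star(n_j^\star-1)}.$$
Hence $w_k(n_j^\star-1)\le w_j(n_k^\star+1)$, which also holds when $j=k$ or $n_j^\star=1$. Summing over $j$ gives the lower bound on the counts. Summing over $k$ gives the upper bound.

**(b)** For $x\in\mathbb R^K$,
$$b^\top x=\sqrt{n_0^\star/N}\,\sqrt{d_0}\,e^\top x+\sum_{k\ge1}\sqrt{n_k^\star/N}\,\sqrt{d_k}\,x_k .$$
Cauchy–Schwarz gives $(b^\top x)^2\le x^\top\Sigma x$. Taking $x=b$ yields $1/q\le\lambda$.

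Since $N-K-1\ge2N/3$ and $n_k^\star\ge1$, part (a) gives $n_k^\star\ge Nw_k/3$. Also $S\le\sqrt N$. Thus $d_k\le3\sqrt{V_k/N}$ for $k\ge1$, and $d_0\le3\sqrt{KV_0/N}$. Therefore
$$\max\Big(\lambda^2,\frac1K\Big)\le\operatorname{tr}\Sigma^2=\sum_{k\ge1}d_k^2+\frac{2d_0}K\sum_{k\ge1}d_k+d_0^2\le\sum_{k\ge1}\Big(d_k+\frac{d_0}{\sqrt K}\Big)^2\le\frac9q .$$

**(c)** Here $w_0\asymp K^{-1/2}$ and $w_k\asymp1/K$ for $k\ge1$, so $\min_kNw_k\to\infty$. By (a), $n_k^\star\sim Nw_k$ uniformly and $S^2\sim N$. This gives $d_k=S^2w_k^2/n_k^\star\sim w_k$ and $q\asymp K$. Weyl's inequalities give $d_0\le\lambda\le d_0+d_+$ and $\lambda_2\le d_+$. ∎

### C Proof of Lemma 3

**Reduction to one dimension.** Consider the line
$$\mu_0=-\theta\sqrt{V_0/N},\qquad\mu_k=\theta\sqrt{V_k/N}\quad(k\ge1).$$
On it $\tau=\theta b$, so $\|\tau\|^2=\theta^2/q$. Lemma 2(b) gives $\tau^\top\Sigma^{-1}\tau\le\theta^2$.

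Let $Z_i=\pm Y_i/\sqrt{V_{W_i}}$, with the minus sign for control units. Given the past and $W_i$, the variable $Z_i$ is $\mathcal N(\theta/\sqrt N,1)$. So for every design, $Z=N^{-1/2}\sum_iZ_i$ is $\mathcal N(\theta,1)$. The likelihood ratio of all the data against $\theta=0$ is $\exp(\theta Z-\theta^2/2)$.

If the control arm is capped at $\bar n$, we may instead use $\mu_0=-\theta\sqrt{V_0/\bar n}$ and $\mu_k=0$. Then $\tau=\theta e/\sqrt m$ with $m=\bar n/(KV_0)$. Since $\Sigma\succeq d_0ee^\top$, we have $\tau^\top\Sigma^{-1}\tau\le\theta^2/(md_0)\le\theta^2$. Draw $\bar n$ control outcomes in advance and add any unused ones to the data. The likelihood ratio then has the same form, with $Z$ equal to minus their standardized mean.

In both cases $\tau=\theta v/\sqrt m$ for a unit vector $v$. With $\hat\theta=\sqrt m\,v^\top\hat\delta$, we have $\mathcal R\ge\mathbb E_\theta(\hat\theta-\theta)^2/m$. Since $Z$ is sufficient, (b) follows.

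**Proof of (a).** Take $\theta=\sqrt{hm}+1$. The bound $\mathbb E_\theta(\hat\theta-\theta)^2\le hm$ implies $\mathbb E_\theta|\hat\theta|\ge1$ and $\mathbb E_\theta\hat\theta^2\le4\theta^2$.

Put $t=2\sqrt{\log(4\theta)}$. On $\{Z\le\theta+t\}$, the likelihood ratio is at most $\exp(\theta^2/2+\theta t)$. The complement has $\mathbb P_\theta$-probability at most $\exp(-t^2/2)$. Applying Cauchy–Schwarz on each event,
$$1\le\mathbb E_\theta|\hat\theta|\le\Big(\exp(\theta^2/2+\theta t)\,\mathbb E_0\hat\theta^2\Big)^{1/2}+2\theta\exp(-t^2/4).$$
The last term equals $1/2$. Hence $\mathcal R(0)\ge\mathbb E_0\hat\theta^2/m\ge L(hm)$. ∎

### D Proof of Lemma 4

**Lower bounds.** By Lemmas 1 and 2(a), a minimax fixed design has at most $\bar n=\lfloor(N+K+1)w_0+1\rfloor$ control units. Apply Lemma 3 with $m=\bar n/(KV_0)\sim1/d_0\sim\tilde p$.

**Upper bound at zero.** Use $n^\star$ and $\hat\delta=(1-\zeta/\|\hat\tau\|^2)_+\hat\tau$, where $\zeta=2-4\lambda$. Stein's (1981) identity says that for Lipschitz $g$, the risk of $\hat\tau-g(\hat\tau)$ is $\operatorname{tr}\Sigma+\mathbb E[\|g\|^2-2\operatorname{tr}(\Sigma\nabla g)]$. When $\|\hat\tau\|^2<\zeta$, the bracket is $\|\hat\tau\|^2-2<0$. Otherwise it is at most $\zeta(\zeta-2+4\lambda)/\|\hat\tau\|^2=0$. So the procedure is minimax.

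At $\tau=0$, with $t=(1-\varepsilon)/\lambda$, its risk is at most
$$\mathbb E(\|\hat\tau\|^2-\zeta)_+\le\frac2t\exp(-t\zeta/2)\det(I-t\Sigma)^{-1/2}.$$
Since $t\lambda_2\to0$,
$$-\log\det(I-t\Sigma)\le\log\frac1\varepsilon+\frac t{1-t\lambda_2}=(1+o(1))t .$$
The log risk is therefore at most $-(1-o(1))t/2$. Now let $\varepsilon\to0$.

**Upper bound for $\kappa>0$.** We use Lemma 6, whose proof does not depend on this lemma. On $A_0$ we have $f=a$. Allocate the released sample as $an^\star$, obtaining a difference in means $X''\sim\mathcal N(\tau,\Sigma/a)$. No arm ever uses more than $n_k^\star$ units, so this procedure can be run on the fixed design $n^\star$.

Let $v$ be the top unit eigenvector of $\Sigma$. Let $\varphi$ be an estimator attaining $\beta(\kappa)$, with $|\varphi|\le\sqrt\kappa$. On $A_0$, report
$$\hat\delta^A=\sqrt{\lambda/a}\ \varphi\big(\sqrt{a/\lambda}\,v^\top X''\big)\,v .$$
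Its norm is at most $\sqrt{\kappa\lambda/a}\to0$. So (2) holds for large $K$, and the procedure is minimax.

If $\tau^\top\Sigma^{-1}\tau\le\kappa$, then $(v^\top\tau)^2\le r\le\kappa\lambda$, and the part of $\tau$ orthogonal to $v$ has squared norm at most $\kappa\lambda_2$. By Lemma 6(c),
$$\mathcal R(\mu)\le\frac{\lambda\beta(\kappa)}a+\kappa\lambda_2+C_\varepsilon\lambda^{9/4}.$$
Since $\lambda_2=o(\lambda)$, letting $\varepsilon\to0$ completes the proof. ∎

### E Proof of Lemma 5

Take $\tau=\sqrt{\kappa d_0}\,e$, which satisfies $\tau^\top\Sigma^{-1}\tau\le\kappa$. Every scalar multiple of $\hat\tau$ has loss at least
$$\kappa d_0\Big(1-\frac{(e^\top\hat\tau)^2}{\|\hat\tau\|^2}\Big).$$
Since $d_0\sim1/\tilde p$, it suffices to show that the ratio tends to zero in probability.

Let $U=\sum_{k\ge1}V_k/n_k$. Then $U\ge(\sum_{k\ge1}\sqrt{V_k})^2/N=1-o(1)$. Because $n_0\ge n_0^\star$,
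$$\mathbb E(e^\top\hat\tau)^2\le\kappa d_0+d_0+U/K=o(U).$$
For $t>0$,
$$\mathbb E\exp(-t\|\hat\tau\|^2)\le\det\big(I+2t\operatorname{cov}\hat\tau\big)^{-1/2}\le(1+2tU)^{-1/2}.$$
Markov's inequality with $t=1/(2xU)$ gives $\mathbb P(\|\hat\tau\|^2\le xU)\le2\sqrt x$ for every $x>0$. Together with the bound on the numerator, this proves the claim. ∎

### F Proof of Lemma 6

Here and in Appendix G, $C$ and $c$ are positive constants depending only on $\varepsilon$. Put
$$\xi=X-\tau\sim\mathcal N(0,\Sigma/\varepsilon),\qquad s=\max(1,r),\qquad\hat s=\max(1,\hat r),\qquad D=|\hat r-r| .$$
Note that $|\hat s-s|\le D$.

**Accuracy of the pilot.** The variable $\hat r-r=2\tau^\top\xi+\|\xi\|^2-1/\varepsilon$ has mean zero and variance
$$4\tau^\top\Sigma\tau/\varepsilon+2\operatorname{tr}\Sigma^2/\varepsilon^2\le C\lambda s .$$
For a polynomial of degree at most two in Gaussian variables, the $L^6$ norm is at most an absolute constant times the $L^2$ norm (Janson, 1997, Theorem 5.10). Hence
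$$\mathbb ED^6\le C\lambda^3s^3,\qquad\mathbb P(D\ge\varepsilon s)\le C\lambda^3/s^3.\tag{3}$$

Let $g=s/\hat s$. If $D\le s/2$, then $|g-1|\le2D/s$. Otherwise $|g-1|\le s\le8D^3/s^2$. So (3) gives
$$\mathbb E(g-1)^2\le C\lambda/s.\tag{4}$$

**(a)** Given $X$, the error $\hat\delta^\circ-\tau$ has mean $\varepsilon\xi-f\tau$ and covariance $(1-\varepsilon-f)\Sigma$. Its conditional risk is
$$\begin{aligned}\ell(X)&=\|\varepsilon\xi-f\tau\|^2+1-\varepsilon-f\\&=1-f+rf^2-2\varepsilon f\,\tau^\top\xi+(\varepsilon^2\|\xi\|^2-\varepsilon).\end{aligned}\tag{5}$$
The last term has mean zero, as does $\tau^\top\xi$. Since $f=ag/s$ and $r\le s$,
$$s\,(1-\mathbb E\ell)\ge a\,\mathbb Eg-a^2\,\mathbb Eg^2+2\varepsilon a\,\mathbb E[(g-1)\tau^\top\xi].$$
By (4) and $\mathbb E(\tau^\top\xi)^2\le\lambda s/\varepsilon$, the right side is at least $a(1-a)-C\sqrt\lambda$. As $a(1-a)\ge1.8\varepsilon$, part (a) follows.

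**(b)** Given $X$, the vector $X'$ is independent of $A$. By (2),
$$\mathcal R(\mu)\le\mathbb E\big[\ell(X)\,\mathbb P(A^c\mid X)+(\sqrt r+\eta)^2\,\mathbb P(A\mid X)\big].\tag{6}$$

Suppose $r\ge1-\varepsilon$. Then $(\sqrt r+\eta)^2\le4r$ and $s\le2r$. By (a) and (1),
$$\mathcal R(\mu)\le1-\frac\varepsilon s+\frac{4\eta}r\le1-\frac{\varepsilon-8\eta}s<1 .$$

Suppose $r<1-\varepsilon$. Then $(\sqrt r+\eta)^2\le1-\varepsilon/2$. The function $1-f+f^2$ is $1$-Lipschitz on $[0,1]$ and is at most $1-\varepsilon$ at $f=a$. So (5) gives $\ell\le1-\varepsilon+\Delta$, where
$$\Delta=|f-a|+2|\tau^\top\xi|+\big|\varepsilon^2\|\xi\|^2-\varepsilon\big| .$$
Here $s=1$, so (4) and the variance bounds above give $\mathbb E\Delta\le C\sqrt\lambda$. By (6), $\mathcal R(\mu)\le1-\varepsilon/2+C\sqrt\lambda<1$.

**(c)** If $r\ge1-\varepsilon$, then $A_0$ implies $D\ge s/3$, so $r^2\mathbb P(A_0)\le C\lambda^3$ by (3). If $r\le1/4$, then $A_0^c$ implies $D\ge1/4$, so $\mathbb P(A_0^c)\le C\lambda^3$. In that case $\ell\le2+2\varepsilon^2\|\xi\|^2$, so $\mathbb E\ell^4\le C$. Hölder's inequality gives $\mathbb E[\ell\,\mathbb 1_{A_0^c}]\le C\lambda^{9/4}$. ∎

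### G Proof of Theorem 1 and Corollary 1

The lower bounds are Lemma 3(a). For the upper bounds, Lemma 2(b) gives
$$1\le q\lambda\le9\min(1/\lambda,\sqrt K).\tag{7}$$

**Step 1: the sample size.** If Algorithm 1 stops at its second line, arm $k$ uses $\lceil(1-f)n_k^\star\rceil\le n_k^\star$ units. Otherwise the real sizes total $N-\varepsilon fN$, and rounding adds at most $K+1$. In this case $\hat r<8q\lambda/\varepsilon$, so $f\ge c/\sqrt K$ by (7). Thus $\varepsilon fN\ge cK^{3/2}\ge K+1$ for large $q$.

**Step 2: the risk at $\tau=0$.** Let $Q=\sum_iT_i^2$. Given $X$ and the selected arms, $Q$ is $\chi^2_M$. By (5), $\ell\le1+\varepsilon\|X\|^2$, where $\sqrt\varepsilon X\sim\mathcal N(0,\Sigma)$. So $\mathbb E\ell\le2$ and $\mathbb E\ell^2\le6$, and
$$\mathcal R(\mu)\le\sqrt6\;\mathbb P(\varepsilon\|X\|^2\ge8q\lambda)^{1/2}+2\,\mathbb P\big(\chi_M^2\ge(1-10\varepsilon)q\big).$$

Since $-\tfrac12\log(1-x)\le x$ on $[0,\tfrac12]$,
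$$\mathbb E\exp\Big(\frac{\varepsilon\|X\|^2}{4\lambda}\Big)=\det\Big(I-\frac\Sigma{2\lambda}\Big)^{-1/2}\le\exp(\tilde p/2)\le\exp(q/2).$$
The first probability is therefore at most $\exp(-3q/2)$.

Next, $\mathbb E\exp\{(1-\varepsilon)\chi_M^2/2\}=\varepsilon^{-M/2}$. So the second probability is at most $\varepsilon^{-M/2}\exp\{-(1-11\varepsilon)q/2\}$. As $M=o(q)$, the risk is at most $\exp\{-(1-12\varepsilon)q/2\}$ for large $q$.

It remains to prove that $\mathcal R(\mu)<1$ everywhere. Apply Lemma 6(b), with $A$ the event that the last line of the algorithm reports zero and $\hat\delta^A=0$. Condition (2) is immediate. The next two steps verify (1).

**Step 3: large signals.** Suppose $r>16q\lambda/\varepsilon$. Then $s=r$, and $A$ implies $\hat r<r/2$. By (3), $r^2\mathbb P(A)\le C\lambda^3$, which is below $\eta$ for large $q$.

**Step 4: moderate signals.** Suppose $1-\varepsilon\le r\le16q\lambda/\varepsilon$. By (7), $r\le C/\lambda$, so it suffices to prove $\mathbb P(A)\le C\lambda^3$.

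Put $y_k=\tau_k^2/(rqb_k^2)$. Given $X$ and the selected arms, the $T_i$ are independent normal variables with unit variance. Their squared means sum to
$$\Lambda=(1-\varepsilon)\,fr\,q\cdot\frac1M\sum_{i=1}^My_{J_i}.\tag{8}$$

By (3), $D\le\varepsilon s$ outside an event of probability $C\lambda^3$. Since $s\le r/(1-\varepsilon)$, this implies
$$fr\ge\frac{a(1-\varepsilon)}{1+\varepsilon}\ge1-4\varepsilon,\qquad\|X\|^2\le r+\varepsilon s+\frac1\varepsilon\le\frac{2r}\varepsilon.\tag{9}$$

Let $H=8/\varepsilon^3$. We claim that, outside a further pilot event of probability $\exp(-c/\lambda)$,
$$\sum_ku_k\min(y_k,H)\ge1-2\varepsilon.\tag{10}$$
Let $G=\{k:y_k>H\}$, a nonrandom set, and write $\tau_G$ and $X_G$ for the restrictions to $G$. There are two cases.

* *Suppose $\|\tau_G\|^2\le\varepsilon r$.* The first part of $u$ contributes at least
$$(1-\varepsilon)\sum_{k\notin G}qb_k^2y_k=(1-\varepsilon)\sum_{k\notin G}\frac{\tau_k^2}r\ge(1-\varepsilon)^2 .$$

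* *Suppose $\|\tau_G\|^2>\varepsilon r$.* The component of $X_G$ along $\tau_G$ is normal with mean $\|\tau_G\|$ and variance at most $\lambda/\varepsilon$. So $\|X_G\|\ge\|\tau_G\|/2$, except with probability at most $\exp\{-\varepsilon^2r/(8\lambda)\}$. By (9), the second part of $u$ then gives $G$ mass at least
$$\varepsilon\cdot\frac{\varepsilon r/4}{2r/\varepsilon}=\frac1H .$$
It therefore contributes at least $1$.

This proves (10).

Condition on a pilot satisfying (9) and (10). Apply Hoeffding's inequality to the variables $\min(y_{J_i},H)\in[0,H]$. The average in (8) is at least $1-3\varepsilon$, except with probability $\exp(-2M\varepsilon^2/H^2)$. In that case
$$\Lambda\ge(1-\varepsilon)(1-4\varepsilon)(1-3\varepsilon)\,q\ge(1-8\varepsilon)q .$$

Projecting $(T_1,\dots,T_M)$ on its mean gives $\sqrt Q\ge\sqrt\Lambda+Z$, where $Z$ is conditionally standard normal. Since $\sqrt{1-8\varepsilon}-\sqrt{1-10\varepsilon}\ge\varepsilon$, we have $Q\ge(1-10\varepsilon)q$ except with probability $\exp(-\varepsilon^2q/2)$.

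Adding the four exceptional probabilities, and using $q\ge1/\lambda$ and $M\ge\lambda^{-1/2}$,
$$\mathbb P(A)\le C\lambda^3+2\exp(-c/\lambda)+\exp(-c/\sqrt\lambda)\le C'\lambda^3 .$$
This verifies (1) for large $q$. Letting $\varepsilon\to0$ after $q\to\infty$ completes the proof of Theorem 1.

**Step 5: Corollary 1.** Let $h>1$. Run the construction with $n^\star/h$ and $N/h$ in place of $n^\star$ and $N$, and rescale so that $hR_{\rm NA}=1$. This leaves $\tilde p$ and $q$ unchanged. Multiply both thresholds in Algorithm 1 by $h$, and give each comparison size $(1-\varepsilon)(f+h-1)N/(hM)$.

At least $\varepsilon(h-1)N/h$ units remain for rounding, which exceeds $K+1$ for large $q$. In (8), the factor $fr$ becomes $(f+h-1)r$. Under (9) and $r\ge1-\varepsilon$, this is at least $(1-4\varepsilon)h$. Steps 2–4 now apply with $hq$ in the thresholds and exponents, and with constants depending also on $h$. The risk is below $hR_{\rm NA}$ everywhere, and at most $hR_{\rm NA}\exp\{-(1-12\varepsilon)hq/2\}$ at $\tau=0$. ∎

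### H Proof of Theorem 2

Let $P=I-ee^\top$, and let $\bar\tau$ and $\bar b$ be the averages of the coordinates of $\tau$ and $b$.

**Upper bound.** Off $A_0$, Algorithm 2 uses at most $n_k^\star$ units on each arm. On $A_0$ we have $f=a$, so the real sizes total $(1-\varepsilon)N$. This leaves room for rounding when $K$ is large.

The average reported on $A_0$ is conditionally unbiased for $\bar\tau$, with variance $\bar b^{\,2}/(1-3\varepsilon)$. Since $K\bar b^{\,2}\le\|b\|^2$, the conditional risk on $A_0$ is at most
$$\|P\tau\|^2+\frac1{(1-3\varepsilon)q}.$$
For large $K$ this is at most $r+\eta^2$. So (2) holds, and Lemma 6 shows that the procedure is minimax.

If $\tau^\top\Sigma^{-1}\tau\le\kappa$, then $r\le\kappa\lambda\to0$ and $\|P\tau\|^2\le\kappa\,\lambda_{\max}(P\Sigma P)\le\kappa d_+$. By Lemma 6(c),
$$\mathcal R(\mu)\le\kappa d_++\frac1{(1-3\varepsilon)q}+O_\varepsilon(K^{-9/8}).$$
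Letting $\varepsilon\to0$ slowly gives the upper bound.

**Lower bounds.** The bound $\beta(\kappa)/q$ is Lemma 3(b).

Now suppose $V_1=\dots=V_K$. Then $b$ is parallel to $e$, and Lemma 2 gives
$$d_k\sim\frac1K\quad(k\ge1),\qquad\frac N{V_1}\sim K^2,\qquad\frac1q\sim\frac{(1+\sqrt{V_0/V_1})^2}K .$$

Fix $H>0$ and $0<\kappa'<\kappa$, and put $\omega=\kappa'/K^2$. Take independent $\theta\sim\mathcal N(0,H)$ and $z\sim\mathcal N(0,\omega I_K)$, and use the prior
$$\mu_0=-\theta\sqrt{V_0/N},\qquad\mu_k=\theta\sqrt{V_1/N}+z_k .$$
Thus $\tau=\theta b+z$. Under any design, the posterior expected loss of any estimator is at least
$$K\operatorname{var}(\bar\tau\mid\text{data})+\operatorname{tr}\operatorname{cov}(Pz\mid\text{data}).$$
As in Appendix A, the posterior is Gaussian, so further conditioning can only lower either term.

For the first term, condition also on $z$. The posterior precision of $\theta$ is then $1/H+\sum_{k\ge0}n_k/N=1/H+1$. So this term is at least $H/\{(1+H)q\}$.

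For the second term, condition also on $\theta$. The $z_k$ are then independent, with variances $(1/\omega+n_k/V_1)^{-1}\ge\omega-\omega^2n_k/V_1$. So this term is at least
$$\Big(1-\frac1K\Big)\Big(K\omega-\frac{\omega^2N}{V_1}\Big)=\frac{\kappa'-o(1)}K .$$

It remains to restrict to the ellipsoid $\mathcal E=\{\tau:\tau^\top\Sigma^{-1}\tau\le\kappa\}$. Since $\Sigma\succeq d_0ee^\top$ and $\Sigma\succeq(\min_{k\ge1}d_k)I$,
$$(\tau^\top\Sigma^{-1}\tau)^{1/2}\le\frac{|\theta|}{\sqrt{qd_0}}+(1+o(1))\sqrt K\,\|z\| .$$
Here $qd_0\asymp\sqrt K$, and $K\|z\|^2$ is distributed as $\kappa'\chi_K^2/K$. So for large $K$, the prior probability of $\mathcal E^c$ is at most $\exp(-c'\sqrt K)$ for some $c'>0$.

Project the estimator onto the convex set $\mathcal E$. This does not raise its loss for $\tau\in\mathcal E$, and it bounds its norm by $\sqrt{\kappa\lambda}$. By Cauchy–Schwarz, the event $\tau\notin\mathcal E$ then contributes $o(1/K)$ to the Bayes risk. Hence every procedure satisfies
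$$\sup_{\mu:\ \tau\in\mathcal E}\mathcal R(\mu)\ge\frac H{(1+H)q}+\frac{\kappa'-o(1)}K .$$
Letting $H\to\infty$ and $\kappa'\uparrow\kappa$ completes the proof. ∎
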